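# Learning Token-Based Visibly Pushdown Languages in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A program that reads nested input usually runs a lexer and then a parser, and a black-box learner sees neither. Jia and Tan's V-Star learns such languages exactly under six assumptions on the tokens. It needs suitable seed strings and a search that is exponential in the worst case. We prove that these languages are exactly learnable in polynomial time from membership and equivalence queries on raw strings. We use no seeds, and assume only unique tokenization and V-Star's $k$-Repetition property. The learner never identifies the tokenizer. When the lexemes form a prefix code, it can output a context-free grammar or, alternatively, run in time polynomial in any unambiguous grammar for the parser. In that case, seeds and membership queries alone also give provable recall and precision.

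## 1 Introduction

Input grammars drive fuzzers and validators, and they often have to be recovered from a program that only accepts or rejects. Visibly pushdown languages (VPLs) [1] are an attractive target because they can be learned efficiently once the call and return symbols are known. In real inputs, however, calls and returns are tokens of unknown shape. The same text may open a scope in one place and sit inside a string literal in another.

Jia and Tan [14] formulated this problem and addressed it with V-Star, which first searches for a tokenizer and then learns an automaton. Their guarantee has three limitations. It assumes Tokenization Consistency, Separation, Exclusivity, Unique Pairing, Token Fixed Prefix and Suffix, and $k$-Repetition. It needs a seed set that is shown to exist, but that the user cannot recognize. Finally, its backtracking search is exponential in the worst case, even for one-character tokens.

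We remove the search. The learner treats every substring it has seen as a possible call token and reasons with all these guesses at once. The difficulty is to ensure that a wrong guess never discredits a right one. We do this in three steps.

First, we show that the statement "this text is tokenized in this way" is a *sum* of simple membership tests. Second, since the learner does not know which sum, it works with their whole linear span. Third, we trace every error to a single false identity or a single false nesting. Our contributions are as follows.

1. **Polynomial-time exact learning.** Token-based VPLs with unique tokenization and $k$-Repetition are learnable in polynomial time (Theorem 4.1). Seeds, Exclusivity, Unique Pairing, and Token Fixed Prefix and Suffix are unnecessary. The tokenizer may need unbounded lookahead.
2. **Grammars and succinct parsers.** If the lexemes form a prefix code, the hypotheses can be context-free grammars (Theorem 5.1). A second learner is polynomial in the size of any unambiguous grammar for the parser (Theorem 5.2). Under cryptographic assumptions, unambiguity cannot be dropped.
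3. **Guarantees without equivalence queries.** For prefix codes, seeds that meet a concrete coverage criterion give recall exactly $1$ and precision $1-\eta$, using membership queries alone (Theorem 6.1).

## 2 Related Work

Angluin [3] learned regular languages from membership and equivalence queries. Learners for VPLs before V-Star assume that calls and returns are given [12, 16]. GLADE [6], Arvada [17] and their successors [5, 18] work on raw strings but do not guarantee exact learning. To our knowledge, no polynomial-time exact learner was known for the token-based setting.

Clark [8] learns *congruential* languages in polynomial time. These have a grammar in which the strings derived from each nonterminal are interchangeable in all contexts. String literals already destroy this property (Section 4.1). Kanazawa and Yoshinaka [15] describe nonterminals by extended regular expressions over membership queries, including Boolean operations, and obtain identification in the limit.

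We use several existing ideas:

- Repeating a bracket to test whether it is a token is due to Jia and Tan.
- Naming nonterminals by substrings of examples is standard in distributional learning [8].
- Descending through a false derivation is Shapiro's contradiction backtracing [19], which Ishizaka [13] applied to grammars.
- Dimension arguments come from the learning of weighted word and tree automata [7, 11].
- Computing the bounded-degree consequences of identities by linear algebra follows the polynomial calculus [9].

## 3 Background

### 3.1 Active Learning

The target is a language $L\subseteq\Sigma^*$ with characteristic function $\chi$. Its members are *valid*. A membership query returns $\chi(w)$. An equivalence query confirms a hypothesis or returns a counterexample, which is *positive* if valid and *negative* otherwise.

A hypothesis is a finite object whose language can be decided in polynomial time without queries. We write $N$ for the length of the longest counterexample received. All linear algebra is over $\mathbb F_2$.

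### 3.2 Visibly Pushdown Grammars and Automata

Let $H$ be an alphabet divided into call, return and plain symbols. A *visibly pushdown grammar* (VPG) has rules $A\to\varepsilon$, $A\to pB$ and $A\to aBbC$, where $p$ is plain, $a$ is a call and $b$ is a return. It generates only well-matched strings.

A deterministic *visibly pushdown automaton* (VPA) pushes on calls, pops on returns, and ignores the stack on plain symbols. It accepts in a final state with empty stack. It is *single-entry* if each call symbol $h$ always leads to the same state $q_h$. Every well-matched VPL has such an automaton [2], and the automata that V-Star learns are of this form. We write $q_{\rm root}$ for the initial state.

## 4 Learning a Token-Based VPL

### 4.1 Problem Statement

A *lexer* is a DFA with $s$ states whose accepting states are labeled by tokens from $H$. Its initial state is non-accepting and never re-entered. Every token labels some state, so $|H|<s$. The accepted strings are the *lexemes*, and $X$ is the set of them. Call and return tokens are *brackets*.

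**Unique Tokenization.** Every $w\in X^*$ has exactly one factorization into lexemes. We write $\tau(w)$ for its token sequence. This is our formal reading of Tokenization Consistency and Separation.

The target is $L=\{w\in X^*:\tau(w)\in K\}$, where $K$ is a well-matched VPL. Fix a known constant $k\ge2$. An occurrence of $t$ in a valid string $ctv$ is *repeatable* if $ct^kv$ is valid. It is *real* if it is one of the factors of $ctv$.

**$k$-Repetition.** In a valid string, every occurrence of a bracket lexeme that is not real is repeatable.

The learner knows only $\Sigma$ and $k$.

**Example.** Take the call lexeme `(`, the return lexeme `)`, and the plain lexemes `x` and `"[x()]*"`. Let $K$ contain all well-matched sequences. Both assumptions hold.

Let $w_m$ be the literal containing $m$ opening parentheses. Put a quote before $w_j$, and a quote and $m$ closing parentheses after it. The result is valid exactly when $j=m$. So the strings $w_m$ are instances of one token, yet no two are interchangeable. In any grammar for $L$, pumping down a long $w_m$ yields some $w_j$ with $j<m$. Hence $L$ is not congruential.

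**Theorem 4.1.** *Suppose that $L$ satisfies Unique Tokenization and $k$-Repetition, and that $K$ has a single-entry VPA $\mathcal A$ with $n$ states. Then Algorithm 1 learns $L$ exactly, in time polynomial in $n$, $s$, $|\Sigma|$ and $N$. It receives at most $2ns^2$ positive counterexamples.*

### 4.2 Testing a Tokenization

**Lemma 4.2.** *Let $t$ be a bracket lexeme and let $ctv$ be valid. The following are equivalent: (i) this occurrence is real; (ii) $c,v\in X^*$; (iii) it is not repeatable.*

*Proof.* Unique Tokenization makes (i) and (ii) equivalent. Under (ii), the string $ct^kv$ has $k-1$ extra copies of one bracket and is not well matched. This gives (iii). Finally, (iii) implies (i) by $k$-Repetition. ∎

The learner cannot apply this lemma directly, because it does not know the bracket lexemes and many other substrings are not repeatable. We therefore define tests for arbitrary strings.

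A *context* is a pair $(c,v)$. A string $t$ *passes* at $(c,v)$ if $cv$ is valid and one of the following holds:

- $t=c=\varepsilon$;
- $t\neq\varepsilon$, the string $c$ ends with $t$, and that occurrence is not repeatable in $cv$.

**Definition 4.3 (Tests).** For strings $t,y$ and an occurrence $o$ of a nonempty substring in $y$, let
$$T_{t,y}(c,v)=[\,t\text{ passes at }(c,yv)\,],$$
$$T_{t,y,o}(c,v)=T_{t,y}(c,v)\cdot[\,o\text{ is not repeatable in }cyv\,].$$
Both are called *$t$-tests on $y$*. Each can be evaluated with three membership queries.

The remaining notions in this subsection are used only in the analysis. A *head* is a call lexeme or $\varepsilon$. Its *kind* is its token, or "root" for $\varepsilon$. We say that $c$ *ends in the head* $t$ if $t=c=\varepsilon$, or if $t\ne\varepsilon$ and $c\in X^*t$.

In a valid string, *tag* the last character of each real bracket with its token. A *level* starts at the beginning of the string or just after a real call, and has the kind of the corresponding head. A *piece* $\tilde y$ is a substring $y$, together with its tags, that begins at the start of a level and has one of three forms:

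- *balanced*: its tags are well matched;
- *opening*: it is a balanced piece followed by one character tagged as a call;
- *closing*: it is a balanced piece followed by one character tagged as a return.

A balanced piece may end in the middle of a lexeme. Every nonempty piece is either a balanced piece followed by one character, or an opening piece followed by a closing piece.

For a head $t$ and a tagged string $\tilde y$, put
$$P_{t,\tilde y}(c,v)=T_{t,y}(c,v)\cdot[\,\text{the tags of }y\text{ in }cyv\text{ are those of }\tilde y\,].$$
Suppose that $y\in X^*$ ends with a bracket and is tagged by its own factorization. Then Lemma 4.2 gives
$$P_{t,\tilde y}(c,v)=1\iff c\text{ ends in the head }t,\ \ v\in X^*,\ \text{ and }\ \tau(c)\tau(y)\tau(v)\in K.\tag{1}$$

**Lemma 4.4 (A Tokenization Is a Sum of Tests).** *For every head $t$ and piece $\tilde y$, the function $P_{t,\tilde y}$ is a sum of $t$-tests on $y$. If $\tilde y$ ends with a bracket $o$, then $P_{t,\tilde y}=T_{t,y,o}$.*

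*Proof.* Let $o_0$ be the last bracket of $\tilde y$, and let $y^0\in X^*$ be the prefix of $y$ ending with it. If there is no bracket, let $y^0=\varepsilon$ and read $T_{t,y,o_0}$ as $T_{t,y}$. Let $O$ be the set of occurrences of bracket lexemes in $y$ that follow $y^0$ and are separated from it by zero or more plain lexemes. We claim that
$$T_{t,y,o_0}=P_{t,\tilde y}+\sum_{o\in O}T_{t,y,o}.$$

All terms vanish unless $T_{t,y}(c,v)=1$, so assume this. Then $c,yv\in X^*$. The left side is $1$ exactly when the factorization of $cyv$ has a boundary after $cy^0$. In that case $y^0$ carries the same tags as in $\tilde y$.

If $o\in O$ is real, the text after it lies in $X^*$. By Unique Tokenization, there is then a boundary after $cy^0$, and $o$ is the first bracket after it. The condition $P_{t,\tilde y}=1$ also implies this boundary. So without the boundary, both sides are $0$.

With the boundary, there are two possibilities. Either no further bracket ends inside $y$, and $P_{t,\tilde y}=1$, or the first such bracket belongs to $O$. Thus exactly one term on the right is $1$. ∎

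To illustrate, add the plain lexemes `#` and `#(…(!` to the example, with any number of parentheses in the second. Whether the parentheses in $y={}$`#((` are calls now depends on text arbitrarily far to the right. The reading in which they are not calls is detected by $T_{t,y}+T_{t,y,o}$, where $o$ is the first parenthesis.

We next show that few pieces represent all the others. The *signature* of an opening or closing piece consists of its kind $h$, the state that $\mathcal A$ reaches from $q_h$ on all its tokens but the last, and its last token. By (1), pieces with the same signature have the same function $P_{t,\cdot}$ for every head $t$ of their kind. For balanced pieces we use the following lemma, proved in Appendix A.

**Lemma 4.5.** *Each balanced piece $\tilde y$ of kind $h$ can be given a* profile *in $\mathbb F_2^{ns}$ so that, for every head $t$ of kind $h$, the function $P_{t,\tilde y}$ depends linearly on the profile. If $X$ is a prefix code, every profile is a unit vector.*

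**Definition 4.6 (Coverage).** A set $S\subseteq L$ *covers* $w\in L$ if both of the following hold:

1. Every signature occurring in $w$ occurs in $S$.
2. The profile of every balanced piece of $w$ is a sum of profiles of balanced pieces of $S$ of the same kind.

There are at most $s$ kinds. Each has at most $ns$ signatures and a profile space of dimension $ns$. Hence an uncovered string can be added to $S$ at most $2ns^2$ times.

### 4.3 The Hypothesis

The learner keeps a set $S$ of valid strings, a set $C$ of contexts containing $(\varepsilon,\varepsilon)$, and a set of *blocked* triples of strings. Let $D$ consist of $\varepsilon$ and all substrings of members of $S$, and let $E=DD\cup DD\Sigma$. For $t\in D$ and $y\in E$, the learner records the values on $C$ of all $t$-tests on $y$. These data form the hypothesis.

Let $W_t$ be the space of formal sums of $t$-tests on strings of $D$. For $\varphi\in W_t$ and $a\in\Sigma$, define $(\varphi a)(c,v)=\varphi(c,av)$. This is a sum of $t$-tests on strings of $D\Sigma$.

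On input $w$, the hypothesis computes a subspace $U(t,z)\subseteq W_t$ for every $t\in D$ and every substring $z$ of $w$, in order of increasing $|z|$. Membership $\varphi\in U(t,z)$ expresses the belief that $\varphi(c,v)=1$ always implies $T_{t,z}(c,v)=1$.

**Definition 4.7.** The *reasons* for $(t,z)$ are the following functions.

- **(R1)** If $z=\varepsilon$: the test $T_{t,\varepsilon}$.
- **(R2)** If $z=z_1a$: the functions $\varphi_1a$, for $\varphi_1$ in a basis of $U(t,z_1)$.
- **(R3)** If $z=z_1z_2$ with both parts nonempty: the products $T_{t,y_1y_2,o_1}\cdot T_{t,y_1y_2,o_2}$ such that
  - $y_1,y_2\in D$, and $o_1$ is the occurrence of a nonempty string $t'$ at the end of $y_1$;
  - the triple $(t,y_1,t')$ is not blocked;
  - $T_{t,y_1,o_1}\in U(t,z_1)$ and $T_{t',y_2,o_2}\in U(t',z_2)$.

The space $U(t,z)$ consists of all $\varphi\in W_t$ that agree on $C$ with some sum $\sum_jT_j\gamma_j$, where each $T_j$ is a $t$-test on a string of $D$ and each $\gamma_j$ is a reason. The hypothesis accepts $w$ if some $\varphi\in U(\varepsilon,w)$ has $\varphi(\varepsilon,\varepsilon)=1$.

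There are polynomially many products $T_j\gamma_j$, and their values on $C$ are determined by the record. So Gaussian elimination evaluates the hypothesis in polynomial time, without queries.

Call a triple $(t,y_1,t')$ *true* if $t$ is a head and $y_1$ is an opening piece whose last lexeme is $t'$.

**Proposition 4.8.** *If no true triple is blocked, the hypothesis accepts every string that $S$ covers.*

*Proof.* Let $S$ cover $w$. Let $\tilde z$ be a piece of $w$, and let $t\in D$ be any head of its kind. By coverage and Lemmas 4.4 and 4.5, some $\varphi\in W_t$ equals $P_{t,\tilde z}$ as a function. We show by induction on $|z|$ that every such $\varphi$ lies in $U(t,z)$. It suffices to find a sum $\gamma$ of reasons with $\varphi\le\gamma$ pointwise, since then $\varphi=\varphi\gamma$.

If $z=\varepsilon$, take $\gamma=T_{t,\varepsilon}$.

Suppose that $\tilde z$ is a balanced piece $\tilde z_1$ followed by a character $a$. By induction, $U(t,z_1)$ contains some $\varphi_1$ equal to $P_{t,\tilde z_1}$. Take $\gamma=\varphi_1a$.

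Otherwise $\tilde z=\tilde z_1\tilde z_2$, with $\tilde z_1$ opening and $\tilde z_2$ closing. Choose pieces $\tilde y_1,\tilde y_2$ of $S$ with the same signatures. Let $o_1,o_2$ be their last brackets, and let $t'$ be the lexeme at $o_1$. Then $t'\in D$ is a head of the same kind as $\tilde z_2$. By Lemma 4.4,
$$T_{t,y_1,o_1}=P_{t,\tilde z_1},\qquad T_{t',y_2,o_2}=P_{t',\tilde z_2}.$$
By induction these tests lie in $U(t,z_1)$ and $U(t',z_2)$. The triple $(t,y_1,t')$ is true, so (R3) supplies the reason $\gamma=T_{t,y_1y_2,o_1}T_{t,y_1y_2,o_2}$.

Suppose that $\varphi(c,v)=1$. By (1), $c$ ends in the head $t$, the string $v$ lies in $X^*$, and $czv$ is valid. Equality of the signatures shows that $\mathcal A$ reaches the same configuration on $\tau(cz)$ and $\tau(cy_1y_2)$. So $cy_1y_2v$ is valid, $t$ passes in it, and $o_1,o_2$ are real. Hence $\gamma(c,v)=1$, which completes the induction.

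Finally, take $z=w$ and $t=\varepsilon$. Since $P_{\varepsilon,\tilde w}(\varepsilon,\varepsilon)=1$, the hypothesis accepts $w$. ∎

### 4.4 Learning from Counterexamples

**Algorithm 1.** Start with $S=\emptyset$, $C=\{(\varepsilon,\varepsilon)\}$ and no blocked triples. While an equivalence query returns a counterexample $w$:

- If $w$ is positive, add it to $S$.
- If $w$ is negative, call $\mathbf{blame}(\varepsilon,w,\varphi,\varepsilon,\varepsilon)$, where $\varphi$ is the element that caused acceptance.

**Procedure $\mathbf{blame}(t,z,\varphi,c,v)$.** Its precondition is
$$\varphi\in U(t,z),\qquad\varphi(c,v)=1,\qquad T_{t,z}(c,v)=0.$$

1. Take a sum $\sum_jT_j\gamma_j$ that witnesses $\varphi\in U(t,z)$. If it is $0$ at $(c,v)$, add $(c,v)$ to $C$ and stop.
2. Otherwise choose a reason $\gamma_j$ with $\gamma_j(c,v)=1$. The precondition excludes (R1).
3. If $\gamma_j=\varphi_1a$ comes from (R2), call $\mathbf{blame}(t,z_1,\varphi_1,c,av)$.
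4. If $\gamma_j$ comes from (R3):
   - (a) if $T_{t',z_2}(cy_1,v)=0$, call $\mathbf{blame}(t',z_2,T_{t',y_2,o_2},cy_1,v)$;
   - (b) otherwise, if $T_{t,y_1,o_1}(c,z_2v)=1$, call $\mathbf{blame}(t,z_1,T_{t,y_1,o_1},c,z_2v)$;
   - (c) otherwise, block $(t,y_1,t')$ and stop.

**Proposition 4.9.** *The procedure takes polynomial time and ends by adding a context or blocking a new triple. It never blocks a true triple.*

*Proof.* The first call meets the precondition because $w$ is invalid. Steps 3 and 4(b) preserve it because $T_{t,z_1}(c,z'v)=T_{t,z_1z'}(c,v)$ for every $z'$. In step 4(a), $\gamma_j(c,v)=1$ says that $cy_1y_2v$ is valid and that neither $o_1$ nor $o_2$ is repeatable. Hence $T_{t',y_2,o_2}(cy_1,v)=1$, as required.

Each call shortens $z$. So there are at most $N+1$ calls, and all contexts have length $O(N^2)$.

Suppose that the triple in step 4 is true and that case (a) does not apply. From $\gamma_j(c,v)=1$, the string $c$ ends in the head $t$. From $T_{t',z_2}(cy_1,v)=1$, the string $cy_1z_2v$ is valid and $o_1$ is real in it, so $z_2v\in X^*$. Since $y_1\in X^*$, Lemma 4.2 shows that $t$ passes at $(c,y_1z_2v)$. Therefore case (b) applies. ∎

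*Proof of Theorem 4.1.* By Propositions 4.8 and 4.9, a positive counterexample is never covered. So there are at most $2ns^2$ of them, and $D$ and $E$ have polynomial size throughout. At most $|D|^3$ triples are blocked.

It remains to bound $|C|$. At any stage, let $\mathcal F$ be the space of functions spanned by products of at most three recorded tests. This space only grows, and its dimension is polynomial.

When step 1 adds $(c,v)$, the function $\varphi+\sum_jT_j\gamma_j\in\mathcal F$ vanishes on all earlier contexts but not on $(c,v)$. The functions obtained at successive additions are therefore linearly independent. Hence $|C|\le1+\dim\mathcal F$.

There are thus polynomially many rounds, each taking polynomial time. The algorithm stops only with a correct hypothesis. ∎

## 5 Learning Behind a Prefix Lexer

In this section and the next, we keep the assumptions of Section 4.1 and suppose that $X$ is a *prefix code*: no lexeme is a proper prefix of another. The example of Section 4.1 has this property. Now $c\in X^*$ and $cv\in X^*$ imply $v\in X^*$. Moreover, the tags of any text that starts at a token boundary do not depend on what follows it. Hence
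$$P_{t,\tilde y}=T_{t,y}\quad\text{for every head }t\text{ and piece }\tilde y.\tag{2}$$

### 5.1 Learning a Context-Free Grammar

By (2), sums of tests are no longer needed, and single tests can serve as nonterminals.

**Theorem 5.1.** *If $X$ is a prefix code, the bounds of Theorem 4.1 can be achieved with context-free grammars as hypotheses.*

*Proof.* Use a start symbol $A_0$ and nonterminals $\langle t,y\rangle$ for $t,y\in D$. The grammar has the rules $A_0\to\langle\varepsilon,y\rangle$ for $y\in D\cap L$. It also has all rules of the following forms that have not been deleted:
$$\langle t,y\rangle\to\varepsilon,\qquad\langle t,y\rangle\to\langle t,y_1\rangle\,a,\qquad\langle t,y\rangle\to\langle t,y_1\rangle\langle t',y_2\rangle.$$
In the third form, $t'$ is a nonempty suffix of $y_1$, and $o$ denotes that occurrence.

Positive counterexamples are added to $S$. For a negative one, compute a parse tree of minimum height, with shared subtrees. No path repeats a nonterminal with the same yield, so the height is polynomial.

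Descend from the child of $A_0$, starting with the context $(\varepsilon,\varepsilon)$. At a node $\langle t,y\rangle$ with yield $z$, maintain $T_{t,y}(c,v)=1$ and $T_{t,z}(c,v)=0$. Act according to the form of the node's rule:

1. For the first form, delete the rule.
2. For the second, delete the rule if $T_{t,y_1a}(c,v)=0$. Otherwise descend with $(c,av)$.
3. For the third, let $z_2$ be the yield of the right child, and take the first case that applies:
   - if $T_{t,y_1y_2,o}(c,v)=0$, delete the rule;
   - if $T_{t',z_2}(cy_1,v)=0$, descend to the right with $(cy_1,v)$;
   - if $T_{t,y_1}(c,z_2v)=1$, descend to the left with $(c,z_2v)$;
   - otherwise, delete the rule.

The invariant is preserved as in Proposition 4.9, so each negative counterexample deletes a rule.

Now let $S$ cover $w$. Profiles are unit vectors, so for each piece $\tilde z$ of $w$ there is a single piece $\tilde y$ of $S$ with the same kind and the same signature or profile. By (2), $T_{t,y}=P_{t,\tilde z}$ for every head $t$ of that kind.

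Follow the three cases in the proof of Proposition 4.8, using these pieces. They derive $z$ from $\langle t,y\rangle$ by rules that satisfy, respectively,
$$T_{t,y}\le T_{t,\varepsilon},\qquad T_{t,y}\le T_{t,y_1a},\qquad T_{t,y}\le T_{t,y_1y_2,o}.$$
These inequalities exclude every deletion except the last one listed. That one is excluded by the argument of Proposition 4.9, since $(t,y_1,t')$ is true. For $z=w$, the chosen $y$ is valid, so the start rule is present as well.

Thus every covered string is always derivable, and there are at most $2ns^2$ positive counterexamples. The negative ones are bounded by the number of rules, which is polynomial. ∎

### 5.2 Learning in the Size of an Unambiguous Grammar

A single-entry automaton can be exponentially larger than the grammar a programmer would write. For example, "the $m$-th token from the end is $a$" has an unambiguous grammar with $O(m)$ nonterminals, but needs $2^m$ states. This cost can be avoided.

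**Theorem 5.2.** *Suppose that $X$ is a prefix code and that $K$ has an unambiguous VPG with $r$ nonterminals. Then $L$ can be learned exactly in time polynomial in $r$, $s$, $|\Sigma|$ and $N$, with at most $2sr^2$ positive counterexamples.*

Write $\langle Y\rangle$ for the space of formal sums of strings in a set $Y$. Extend concatenation and $\chi$ linearly. Put $x\equiv x'$ if $\chi(cxv)=\chi(cx'v)$ for all $c\in X^*$ and $v\in\Sigma^*$. This relation is preserved by appending any string, and by prepending any string of $X^*$. From here on we ignore the tags of pieces. The next lemma is proved in Appendix A.

**Lemma 5.3.** *Modulo $\equiv$, the balanced pieces span a space of dimension at most $sr^2$, and so do the opening pieces.*

*Proof of Theorem 5.2.* **The hypothesis.** Keep $S$, $D$, $E$ and the blocked triples as before. Say that $t$ *has passed after* $c$ if it passes at $(c,v')$ for some $v'$. For each $t\in D$, keep a set $C_t$, initially empty, of contexts $(c,v)$ such that $t$ has passed after $c$. Store a basis of
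$$R_t=\{x\in\langle E\rangle:\chi(cxv)=0\text{ for all }(c,v)\in C_t\}.$$

On input $w$, let $Z$ be its set of substrings, and let $Y=E\cup DZ$. Compute the least subspaces $J_t\subseteq\langle Y\rangle$, for $t\in D$, such that:

1. $R_t\subseteq J_t$.
2. If $x\in J_t$, $u\in Z$ and $xu\in\langle Y\rangle$, then $xu\in J_t$.
3. If $x\in J_{t'}$, $u\in D$, $(t,u,t')$ is not blocked and $ux\in\langle Y\rangle$, then $ux\in J_t$.

Accept if $w+x\in J_\varepsilon$ for some $x\in\langle D\rangle$ with $\chi(x)=1$. The values of $\chi$ on $D$ are stored.

For fixed $t,t',u$, the eligible $x$ in conditions 2 and 3 form subspaces. So the closure is computable in polynomial time by adding independent generators one at a time, at most $|D||Y|$ in all. Each generator either lies in some $R_t$, or has the form $xu$ or $ux$ with $x$ a sum of earlier generators.

**Negative counterexamples.** If an invalid $w$ is accepted, then $\chi(w+x)=1$. Starting from the context $(\varepsilon,\varepsilon)$, we maintain an element of some $J_t$ with value $1$ in a context $(c,v)$, where $t$ has passed after $c$. One of the generators in its expansion also has value $1$. There are three cases.

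- If this generator lies in $R_t$, add $(c,v)$ to $C_t$ and stop.
- If it is $xu$, continue with $x$ and $(c,uv)$.
- If it is $ux$ with $x\in J_{t'}$, then $cuyv$ is valid for some string $y$ of $x$. If $t'$ passes at $(cu,yv)$, continue with $t'$, $x$ and $(cu,v)$. Otherwise block $(t,u,t')$ and stop.

Each step moves to an earlier generator, so this takes polynomial time. The contexts added to $C_t$ define independent functionals on $\langle E\rangle$. Hence there are at most $|D||E|+|D|^3$ negative counterexamples.

If a head $t$ has passed after $c$, then $c\in X^*$. This has two consequences:

- **(a)** If $t\in D$ is a head, every $x\in\langle E\rangle$ with $x\equiv0$ lies in $R_t$.
- **(b)** A true triple $(t,u,t')$ is never blocked. By the prefix property, the last lexeme of $u$ is real in every valid string that begins with $cu$.

**Positive counterexamples.** Call a valid $w$ *spanned* if each of its balanced pieces is equivalent to a sum of balanced pieces of $S$, and likewise for its opening pieces. By Lemma 5.3, an unspanned string can be added to $S$ at most $2sr^2$ times. It remains to show that every spanned $w$ is accepted.

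We claim that $z+x\in J_t$ for every balanced or opening piece $z$ of $w$, every head $t\in D$, and every $x\in\langle D\rangle$ with $x\equiv z$. By (a), it suffices to find one $x'\in\langle E\rangle$ with $x'\equiv z$ and $z+x'\in J_t$. We use induction on $|z|$.

For $z=\varepsilon$, take $x'=\varepsilon$. If $z=z_1a$ with $z_1$ balanced, choose $x_1\in\langle D\rangle$ with $x_1\equiv z_1$. By induction and condition 2, we can take $x'=x_1a$.

Otherwise $z=z_1z_2b$, where $z_1$ is opening, $z_2$ is balanced and $b$ is a character. Write $z_1\equiv\sum_iu_i$, where $u_i$ is an opening piece of $S$ with last lexeme $t_i$. Choose $x_2\in\langle D\rangle$ with $x_2\equiv z_2$. Induction and condition 2 give
$$z+\sum_iu_iz_2b\in J_t,\qquad z_2b+x_2b\in J_{t_i}\ \text{ for each }i.$$
By (b) and condition 3, $u_iz_2b+u_ix_2b\in J_t$. So $z+x'\in J_t$ for $x'=\sum_iu_ix_2b\in\langle E\rangle$. Also $x'\equiv z$, because each $u_i$ lies in $X^*$. This proves the claim.

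For $z=w$ and $t=\varepsilon$, the claim gives $w+x\in J_\varepsilon$ with $\chi(x)=\chi(w)=1$. Hence $w$ is accepted. ∎

Unambiguity cannot be dropped. An NFA is a VPG without brackets, and with one-character lexemes it satisfies all our other assumptions. Angluin and Kharitonov [4] showed that NFAs are not polynomially predictable with membership queries if inverting RSA is intractable. A polynomial-time exact learner would yield such a predictor.

## 6 Recall and Precision Without Equivalence Queries

A black-box program answers only membership queries, so inference tools are judged by two measures. *Recall* is the probability that a valid string belongs to the learned grammar. *Precision* is the probability that a string sampled from the learned grammar is valid.

Fix any polynomial-time procedure that samples strings from a given grammar, such as a fuzzer. For a prefix code, the *features* of a valid string are its signatures and the kind–profile pairs of its balanced pieces. There are at most $2ns^2$ features. A feature records the enclosing call token, a parser state, and either a lexer state or the bracket being read. Coverage means that every feature of the string occurs in some seed.

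**Theorem 6.1.** *Under the assumptions of Theorem 5.1, there is an algorithm that takes a nonempty set $S\subseteq L$ and $\eta,\delta\in(0,1)$, uses only membership queries, and outputs a context-free grammar $G$. It runs in time polynomial in the size of $S$, $|\Sigma|$, $1/\eta$ and $\log(1/\delta)$. Moreover:*

1. *With probability at least $1-\delta$, the precision of $G$ is at least $1-\eta$.*
2. *If $S$ exhibits every feature that occurs in $L$, then $L\subseteq L(G)$. Some set of at most $2ns^2$ seeds does so.*
3. *If $S$ consists of $m$ independent samples from any distribution on $L$, the expected recall under that distribution is at least $1-2ns^2/(m+1)$.*

*Proof.* Build the grammar of Theorem 5.1 from $S$, and let $\rho$ be its number of rules. Sample $\lceil\eta^{-1}\ln((\rho+1)/\delta)\rceil$ strings from it. If all are valid, stop. Otherwise use an invalid one to delete a rule, and repeat.

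There are at most $\rho+1$ rounds. A grammar with precision below $1-\eta$ survives a round with probability at most $\delta/(\rho+1)$. This proves the first statement.

Covered strings remain derivable throughout, and one seed per feature suffices to cover $L$. This proves the second.

For the third, draw $m+1$ samples. At most $2ns^2$ of them have a feature that all the others lack. By symmetry, the last sample is uncovered by the first $m$ with probability at most $2ns^2/(m+1)$. ∎

## 7 Future Work

We have not removed $k$-Repetition. Whether a VPL behind an arbitrary finite-state lexer is learnable in polynomial time remains open.

Our learners recover the language, but not the original tokenizer and VPG. The hypotheses of Theorems 4.1 and 5.2 are recognizers rather than grammars, and we do not know whether the results of Section 5 extend beyond prefix codes. Dubrulle et al. [10] propose a modular representation of VPLs that may be a more readable target.

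Finally, our polynomials have high degree, and we report no experiments. V-Star's nesting patterns could be used to decide which candidate heads to try first.

## 8 Conclusions

A learner does not have to find the tokens in order to learn a token-based visibly pushdown language. Repetition tests span the functions that describe the true tokenization, and each false acceptance can be repaired without losing a correct inference. This gives exact learning in polynomial time under three of V-Star's six assumptions, with no seed strings.

## Appendix A: Proofs of the Dimension Bounds

*Proof of Lemma 4.5.* Write $y=y^0y^1$, where $y^0$ ends with the last bracket of $\tilde y$, or is empty if there is none. Consider each way of writing $y^1=u\pi$, where $u$ is a concatenation of plain lexemes and $\pi$ is empty or a proper prefix of a lexeme. Associate with it the pair $(q,\sigma)$, where $q$ is the state that $\mathcal A$ reaches from $q_h$ on $\tau(y^0u)$, and $\sigma$ is the lexer state after $\pi$. The profile is the sum of the unit vectors of these pairs. For a prefix code there is exactly one such decomposition.

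Define $\beta_{q,\sigma}(c,v)=0$ unless $c$ ends in the head $t$. Otherwise start $\mathcal A$ in state $q$ with the stack left by $\tau(c)$, and distinguish two cases.

- If $\sigma$ is the initial lexer state, $\beta_{q,\sigma}(c,v)$ indicates that $v\in X^*$ and that $\mathcal A$ accepts $\tau(v)$.
- Otherwise it is the parity of the number of splits $v=\pi'v'$ such that $\pi'\ne\varepsilon$ leads from $\sigma$ to a state labeled by some token $h'$, the string $v'$ lies in $X^*$, and $\mathcal A$ accepts $h'\tau(v')$.

After $\tau(c)$, the automaton is in state $q_h$. The sequence $\tau(y^0u)$ is well matched, so it leaves the stack unchanged. Therefore the sum of $\beta_{q,\sigma}(c,v)$ over the profile counts, modulo $2$, the accepted factorizations of $cyv$ in which $c$ ends in the head $t$ and $y$ has the tags of $\tilde y$. There is at most one such factorization, so the sum equals $P_{t,\tilde y}(c,v)$. ∎

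*Proof of Lemma 5.3.* For a well-matched token sequence $\alpha$, let $M(\alpha)$ be the $r\times r$ matrix whose $(A,B)$ entry is the parity of the number of derivation trees for $A\Rightarrow^*\alpha B$. Then $M(\alpha\alpha')=M(\alpha)M(\alpha')$. For a call $a$ and a return $b$,
$$M(a\alpha b)[A,C]=\sum_{A\to aBbC}\ \sum_{B'\to\varepsilon}M(\alpha)[B,B'].$$
By unambiguity, the indicator of $\alpha\in K$ is $\sum_{B\to\varepsilon}M(\alpha)[A_0,B]$, where $A_0$ is the start symbol.

These operations are linear in $M(\alpha)$. So for fixed token sequences $\lambda,\mu$, the indicator of $\lambda\alpha\mu\in K$ is a linear function of $M(\alpha)$. It is zero if $\lambda\mu$ is not well matched.

A balanced piece has the form $u\pi$, where $u\in X^*$, $\tau(u)$ is well matched, and $\pi$ is empty or a proper prefix of a lexeme. An opening piece has the same form with $\pi$ a call lexeme. Fix $c\in X^*$ and $v$. By the prefix property, $cu\pi v$ is valid exactly when $\pi v\in X^*$ and $\tau(c)\tau(u)\tau(\pi v)\in K$.

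Both the first condition and $\tau(\pi v)$ depend on $\pi$ only through the lexer state it reaches. For each of the $s$ lexer states, $\chi(cu\pi v)$ is therefore linear in the $r^2$ entries of $M(\tau(u))$. Any linear dependence among these matrices gives a dependence modulo $\equiv$, which proves the bound. ∎
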